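\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb,cite}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\spr}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xD}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\Phid}{\Phi^\delta}
\newcommand{\xkd}{x_k^\delta}
\newcommand{\xkpd}{x_{k+1}^\delta}
\newcommand{\zkd}{z_k^\delta}
\newcommand{\wkd}{w_k^\delta}
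\newcommand{\wkpd}{w_{k+1}^\delta}
\DeclareMathOperator{\dist}{dist}

\title{The Limits of Accelerated Gradient Methods for Nonlinear Ill-Posed Problems under the Tangential Cone Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For nonlinear ill-posed problems with smooth, locally convex residual functionals, Nesterov's method meets the discrepancy principle after $\LO(\delta^{-1})$ steps, compared with $\LO(\delta^{-2})$ for Landweber iteration. In this paper, we determine when this speed is attainable under the tangential cone condition instead. It is attainable if the derivative of the operator is H\"older continuous with exponent $1/3$. For every smaller exponent and every cone constant $\eta>0$, we construct an operator on which all gradient methods need $\delta^{-p}$ steps with some $p>1$, whatever stepsizes, momentum terms or line searches they use. Under the cone condition alone, with $\eta<1/2$, the best exponent $p$ lies between $1+\eta/4$ and $1/(1-\eta)$. The upper bound is achieved by a strongly convergent regularization method with a momentum term of fractional order.

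\medskip
\noindent \textbf{AMS:} 65J15, 65J20, 65J22, 90C60
\end{abstract}

\section{Introduction}

Let $F:\D(F)\subset\X\to\Y$ be a continuously Fr\'echet differentiable map between real Hilbert spaces. We are concerned with the ill-posed equation
\begin{equation}\label{Fx=y}
F(x)=y\,,
\end{equation}
which is assumed to be solvable, and whose right-hand side is known only through data $\yd$ with $\norm{y-\yd}\le\delta$. We write $x_0$ for the initial guess, $\xD$ for a solution closest to $x_0$, and $\B_\rho(x)$ for the closed ball of radius $\rho$ around $x$.

The basic iterative method for \eqref{Fx=y} is \emph{Landweber iteration}, i.e., gradient descent for the residual functional
\begin{equation*}
\Phid(x):=\tfrac12\norm{F(x)-\yd}^2\,,\qquad \nabla\Phid(x)=F'(x)^*(F(x)-\yd)\,.
\end{equation*}
It is stopped by the \emph{discrepancy principle}, that is, at the first index $k_*$ at which the residual norm is at most $\tau\delta$. Hanke, Neubauer and Scherzer \cite{HNS} proved that this is a regularization method with $k_*=\LO(\delta^{-2})$, provided that the \emph{tangential cone condition}
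\begin{equation}\label{tcc}
\norm{F(x)-F(\tilde x)-F'(x)(x-\tilde x)}\le\eta\,\norm{F(x)-F(\tilde x)}
\end{equation}
holds with $\eta<1/2$ for all $x,\tilde x$ in a ball. This condition has since been the standard hypothesis of the theory \cite{KNS}.

For linear problems, momentum reduces the number of steps to $\LO(\delta^{-1})$; see \cite{Hanke91} for semi-iterative methods and \cite{Neubauer17,Kindermann21} for Nesterov's scheme. Hubmer and Ramlau \cite{HR18} obtained the same count for nonlinear problems, together with weak convergence. In place of \eqref{tcc}, they assumed that the residual functionals are locally convex with Lipschitz continuous gradients, and they pointed out that the relation between the two hypotheses is poorly understood; see also \cite{Kindermann17}. Under \eqref{tcc}, many acceleration strategies are known to regularize, among them two-point gradient methods \cite{HR17}, the adaptive heavy ball method \cite{JH24} and safeguarded Anderson acceleration \cite{GLT26}. They are much faster than Landweber iteration in experiments. To our knowledge, however, no exponent below $2$ has been proved for a method of this kind from \eqref{tcc} alone.

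This raises the question of how much acceleration the cone condition permits. We call an iteration a \emph{gradient method} if its iterates $\xkd$ and its evaluation points $\zkd$, which may coincide, satisfy
\begin{equation}\label{span}
\xkd\,,\ \zkd\ \in\ x_0+\operatorname{span}\{\nabla\Phid(z_j^\delta)\mid j<k\}\,.
\end{equation}
The coefficients may depend on $F$ and $\yd$ in any way. This covers all the methods above, with arbitrary stepsizes, combination parameters and restarts. It also covers nonlinear conjugate gradient methods, and even exact minimization over the span of all previous gradients. We prove the following.
\begin{itemize}
\item For operators satisfying \eqref{tcc} whose derivative is H\"older continuous with exponent $\kappa$, gradient methods can guarantee $k_*=\LO(\delta^{-1})$ \emph{if and only if} $\kappa\ge1/3$ (Theorems~\ref{thm_third} and~\ref{thm_low1}). The threshold is the same for all $\eta\in(0,1)$.
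\item Under \eqref{tcc} alone, with $0<\eta<1/2$, the optimal exponent $p(\eta)$ in $k_*=\LO(\delta^{-p})$ satisfies
\begin{equation}\label{p_eta}
1+\frac{\eta}{4}\ \le\ p(\eta)\ \le\ \frac{1}{1-\eta}
\end{equation}
(Corollary~\ref{cor_final}). Thus acceleration is possible in the whole classical range of $\eta$, but full acceleration is impossible for every $\eta>0$.
\item The cone condition confines $\nabla\Phi^0$ to a sector of some angle $\theta$ around the gradient of a convex quadratic (Proposition~\ref{prop_sector}). Under this sector condition, the optimal exponent is exactly $\pi/(\pi-\theta)$ (Theorems~\ref{thm_frac} and~\ref{thm_low2}).
\end{itemize}
We do not determine $p(\eta)$ exactly.

The lower bounds are the main contribution. Like the classical ones \cite{NY83,Nesterov04}, they use functionals whose gradient reveals one new coordinate per step, and we borrow the idea of smoothing a maximum with shifted arguments \cite{GN15}. The difficulty is that \eqref{tcc} makes $\Phi^0$ comparable to a quadratic, and for quadratics $\LO(\delta^{-1})$ steps suffice. A related obstruction was recently found by Vasin and Gasnikov \cite{VG26} for quadratics whose gradients are given with a relative error. In our setting, all gradients and function values are exact.

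The upper bounds come from two methods. The first one is
\begin{equation}\label{M1}
\begin{split}
\zkd&\in\arg\min\{\Phid(z)\mid z\in[\xkd,\wkd]\}\,,\qquad x_0^\delta=w_0^\delta=x_0\,,\\
\xkpd&=\zkd-\omega\nabla\Phid(\zkd)\,,\qquad
\wkpd=\wkd-\tfrac{c_\tau\omega}{4}(k+2)\nabla\Phid(\zkd)\,,
\end{split}
\end{equation}
with constants $\omega,c_\tau>0$. This is Nesterov's scheme with a line search, as used for quasar-convex functions in \cite{NGGD21,HSS20}. Our analysis adapts those arguments and the treatment of H\"older gradients in \cite{Nesterov15}. The second method depends on an order $\beta\in(1,2)$ and needs no line search:
\begin{equation}\label{M2}
\begin{split}
\xkpd&=x_0-\frac{\omega}{t_{k+1}}\sum_{j=0}^k b_{k-j}\,t_j\,\nabla\Phid(x_j^\delta)\,,\qquad x_0^\delta=x_0\,,\\
b_k&:=\binom{k+\beta-1}{k}\,,\qquad t_k:=b_0+\dots+b_k\,.
\end{split}
\end{equation}
For $\beta=1$ this would be a modified Landweber iteration in the sense of \cite{Scherzer98}, and for $\beta=2$ a heavy ball method with a vanishing pull towards $x_0$. The $b_k$ are the weights of a discrete fractional integral \cite{Lubich86}. Fractional dynamics were proposed for linear ill-posed problems by Zhang and Hofmann \cite{ZH19}. We control the nonlinearity by a small gain argument, a tool applied to well-posed optimization in \cite{LRP16,Gannot22}.

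\section{Convergence Analysis I}

In this section we show that the H\"older exponent $1/3$ is sufficient for full acceleration. On a ball, this includes all larger exponents.

\begin{assumption}\label{ass1}
Let $\B_{2\rho}(\xD)\subset\D(F)$ and $\norm{x_0-\xD}\le\rho$.
\begin{enumerate}
\item On $\B_{2\rho}(\xD)$, condition \eqref{tcc} holds with $\eta<1$, and
\[
\norm{F'(x)}\le\bar\omega\,,\qquad \norm{F'(x)-F'(\tilde x)}\le H\norm{x-\tilde x}^{1/3}\,.
\]
\item The parameters satisfy $c_\tau:=1-\eta-(1+\eta)/\tau>0$, as well as $\omega\bar\omega^2\le c_\tau$ and $8H^3\omega^{3/2}\rho\le c_\tau$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm_third}
Let Assumption~\ref{ass1} hold, and stop \eqref{M1} at the first index $k_*$ with $\norm{F(z_{k_*}^\delta)-\yd}\le\tau\delta$. Then the iterates stay in $\B_{2\rho}(\xD)$, and
\[
k_*\le\frac{4\rho}{c_\tau\sqrt\omega\,\tau\delta}\,.
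\]
Every weak accumulation point of $z_{k_*}^\delta$ as $\delta\to0$ solves \eqref{Fx=y}.
\end{theorem}
\begin{proof}
Put $r_k:=F(\zkd)-\yd$, $g_k:=\nabla\Phid(\zkd)$, $b:=c_\tau^2\omega/8$ and
\[
\mathcal E(k):=b(k+1)^2\norm{r_k}^2+\norm{\wkd-\xD}^2\,.
\]
If $k<k_*$ and $\zkd\in\B_{2\rho}(\xD)$, then \eqref{tcc} gives
\begin{equation}\label{aim}
\spr{g_k,\zkd-\xD}\ge(1-\eta)\norm{r_k}^2-(1+\eta)\delta\norm{r_k}\ge c_\tau\norm{r_k}^2\,.
\end{equation}
We may assume $k_*\ge1$. Then \eqref{aim} yields $c_\tau\norm{r_0}\le\bar\omega\rho$, and so $\mathcal E(0)\le2\rho^2$.

Suppose that $k<k_*$, $\mathcal E(k)\le2\rho^2$ and $\xkd\in\B_{2\rho}(\xD)$. Then $\zkd$ lies in this ball. So does $\xkpd$, since \eqref{aim} and $\omega\bar\omega^2\le c_\tau$ imply $\norm{\xkpd-\xD}\le\norm{\zkd-\xD}$. By H\"older continuity and the inequality $\frac32at^{2/3}\le\frac t2+2a^3$ for $a,t\ge0$,
\begin{align*}
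\norm{F(\xkpd)-\yd}^2&\le\norm{r_k}^2-\omega\norm{g_k}^2+\tfrac32H\norm{r_k}(\omega\norm{g_k})^{4/3}\\
&\le(1+2H^3\omega^2\norm{r_k})\norm{r_k}^2-\tfrac\omega2\norm{g_k}^2\,.
\end{align*}
From $\mathcal E(k)\le2\rho^2$ we get
\begin{equation}\label{res1}
\norm{r_k}\le\frac{4\rho}{c_\tau\sqrt\omega\,(k+1)}\,,
\end{equation}
and hence $2H^3\omega^2\norm{r_k}\le1/(k+1)$. The line search ensures $\spr{g_k,\wkd-\zkd}\ge0$, so that \eqref{aim} gives
\[
\norm{\wkpd-\xD}^2\le\norm{\wkd-\xD}^2-4b(k+2)\norm{r_k}^2+b(k+2)^2\tfrac\omega2\norm{g_k}^2\,.
\]
Since $(k+2)^3/(k+1)-4(k+2)\le(k+1)^2$, these estimates add up to
\[
b(k+2)^2\norm{F(\xkpd)-\yd}^2+\norm{\wkpd-\xD}^2\le\mathcal E(k)\,.
\]
Thus $\wkpd$ lies in the ball, $z_{k+1}^\delta$ is well-defined, and $\mathcal E(k+1)\le\mathcal E(k)$. By induction, \eqref{res1} holds for all $k<k_*$, which proves the bound on $k_*$.

Finally, \eqref{tcc} gives $\norm{F'(\xD)(z_{k_*}^\delta-\xD)}\le2(\tau+1)\delta$. A weak accumulation point $\tilde x$ therefore satisfies $F'(\xD)(\tilde x-\xD)=0$, and \eqref{tcc} implies $F(\tilde x)=y$.
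\end{proof}

\section{Convergence Analysis II}

We now assume no modulus of continuity for $F'$ and analyse \eqref{M2}. The nonlinearity condition below is derived from \eqref{tcc} in Section~\ref{sect_cond}.

\begin{assumption}\label{ass2}
Let $\B_\rho(\xD)\subset\D(F)$.
\begin{enumerate}
\item (Sector condition) There are a bounded linear operator $A:\X\to\Y$, an angle $\theta\in[0,\pi/2)$ and $c\ge1$ such that, for all $x=\xD+e\in\B_\rho(\xD)$ and $h\in\X$,
\begin{gather}
c^{-1}\norm{Ae}\le\norm{F(x)-y}\le c\norm{Ae}\,,\label{S1}\\
\norm{F'(x)h}\le c\norm{Ah}+\tfrac c\rho\norm{Ae}\norm h\,,\label{S2}\\
|\spr{\nabla\Phi^0(x),h}-\spr{Ae,Ah}|\le\sin\theta\,\norm{Ae}\norm{Ah}+\tfrac c\rho\norm{Ae}^2\norm h\,.\label{S3}
\end{gather}
\item The order satisfies $1<\beta<2(1-\theta/\pi)$. With $\theta':=\frac12(\theta+\pi-\beta\pi/2)\in(\theta,\pi/2)$, there holds $\omega\norm A^2\le(1-\sin\theta')\sin^\beta(\theta'-\theta)$.
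\end{enumerate}
\end{assumption}

Multiplying $F$, $y$, $\yd$, $\delta$ and $A$ by $\sqrt\omega$, we may take $\omega=1$ in this section. Then $\norm A\le1$. The letter $C$ denotes constants which depend only on $\theta$, $\beta$ and $c$. We start with two elementary facts.

\begin{lemma}\label{lem_split}
If $|\spr{g,h}|\le a\norm{Ah}+b\norm h$ for all $h\in\X$, where $a,b\ge0$, then $g=A^*v+f$ with $\norm v\le a$ and $\norm f\le b$.
\end{lemma}
\begin{proof}
The elements of this form make up a convex, weakly compact set with support function $a\norm{Ah}+b\norm h$. The claim follows from the separation theorem.
\end{proof}

\begin{lemma}\label{lem_symbol}
Under Assumption~\ref{ass2}, all complex $|z|<1$ and all $0\le\lambda\le\norm A^2$ satisfy
\[
|(1-z)^\beta+\lambda z|\ge\sin\theta'\,\max\{|1-z|^\beta,\lambda|z|\}\,.
\]
\end{lemma}
\begin{proof}
If $|1-z|\ge\sin(\theta'-\theta)$, then $\lambda\le(1-\sin\theta')|1-z|^\beta$, and the triangle inequality suffices. Otherwise $|\arg z|\le\theta'-\theta$. As $|\arg(1-z)|\le\pi/2$, the angle between the two summands is then at most $\beta\pi/2+\theta'-\theta=\pi-\theta'$, which gives the claim.
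\end{proof}

Put $e_k:=\xkd-\xD$, $a_k:=\norm{Ae_k}+\delta$ and $\alpha_n:=(n+1)^{-\beta}$, and define
\begin{gather*}
\varphi_n:=\norm{\alpha_n^{1/2}(\alpha_nI+A^*A)^{-1/2}e_0}\,,\qquad
\psi_n:=\varphi_n+\delta\alpha_n^{-1/2}\,,\\
\sigma_n^2:=(n+1)^{-\beta-1}\sum_{k=0}^nt_k^2a_k^2\,.
\end{gather*}
The sequences $(b_k)$ and $(t_k)$ have the generating functions $(1-z)^{-\beta}$ and $(1-z)^{-\beta-1}$. They are comparable to $(k+1)^{\beta-1}$ and $(k+1)^\beta$, respectively. The central estimate is the following.

\begin{proposition}\label{prop_main}
Let Assumption~\ref{ass2} hold. There are $\eps,C_0>0$, depending only on $\theta$, $\beta$ and $c$, with the following property. If $\norm{e_0}\le\eps\rho$ and $\delta\alpha_n^{-1/2}\le\eps\rho$, then the iterates $x_0^\delta,\dots,x_n^\delta$ of \eqref{M2} lie in $\B_\rho(\xD)$, and
\begin{equation}\label{oracle}
\norm{e_n}+\sigma_n\le2C_0\psi_n\,.
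\end{equation}
For $n=0$, no restriction on $\delta$ is needed.
\end{proposition}
\begin{proof}
For $n=0$ we have $\norm{e_0}+\sigma_0\le3\psi_0$. Let $n\ge1$, and assume the assertion for all smaller indices. By \eqref{S2}, \eqref{S3} and Lemma~\ref{lem_split}, for $k<n$,
\begin{gather*}
\nabla\Phid(\xkd)=A^*Ae_k+A^*v_k+f_k\,,\\
\norm{v_k}\le\sin\theta\,\norm{Ae_k}+c\delta\,,\qquad\norm{f_k}\le\tfrac c\rho a_k^2\,.
\end{gather*}
In the complexified spaces, set $V(z):=\sum_{k<n}t_kv_kz^k$ and $W(z):=\sum_{k<n}t_kf_kz^k$. By Lemma~\ref{lem_symbol}, $R(z):=((1-z)^\beta I+zA^*A)^{-1}$ is analytic in the unit disc, and so is
\begin{equation}\label{def_X}
X(z):=R(z)\Big(\frac{e_0}{1-z}-zA^*V(z)-zW(z)\Big)\,.
\end{equation}
This function satisfies
\[
X=(1-z)^{-\beta-1}e_0-z(1-z)^{-\beta}(A^*AX+A^*V+W)\,.
\]
Comparison with \eqref{M2} shows that its $k$-th Taylor coefficient is $t_ke_k$ for $k\le n$.

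We estimate \eqref{def_X} on the circle $|z|=n/(n+1)$, writing $\norm\cdot_2$ for the root mean square over this circle. There, $|z|\ge1/2$, $|z|^n\ge1/3$ and $|1-z|^\beta\ge\alpha_n$. For $p>1$, the mean of $|1-z|^{-p}$ is at most a constant times $n^{p-1}$. Lemma~\ref{lem_symbol} and the spectral theorem give
\begin{gather*}
\norm{zARA^*}\le\frac1{\sin\theta'}\,,\qquad
\norm{AR}+\norm{RA^*}\le\frac C{|1-z|^{\beta/2}}\,,\qquad
\norm R\le\frac C{|1-z|^\beta}\,,\\
\norm{ARe_0}+|1-z|^{\beta/2}\norm{Re_0}\le Cn^{\beta/2}\varphi_n\,.
\end{gather*}
Since $t_k^{-1}-t_{k+1}^{-1}\le C(k+1)^{-\beta-1}$, summation by parts yields
\[
\norm{W(z)}\le\frac c\rho\sum_{k<n}t_ka_k^2\le Cn\Gamma_n\,,\qquad
\Gamma_n:=\frac1\rho\Big(\sigma_{n-1}^2+\frac1n\sum_{k<n}\sigma_k^2\Big)\,.
\]
From \eqref{def_X} and from Parseval's identity we now obtain
\begin{align*}
\norm{AX}_2&\le\norm V_2/\sin\theta'+Cn^{(\beta+1)/2}(\varphi_n+\Gamma_n)\,,\\
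\norm V_2&\le\sin\theta\,\norm{AX}_2+Cn^{\beta+1/2}\delta\,.
\end{align*}
Because $\sin\theta<\sin\theta'$, both norms are at most $Cn^{(\beta+1)/2}(\psi_n+\Gamma_n)$. This bounds $\sigma_n$, again by Parseval's identity. Moreover, Cauchy's formula bounds $t_n\norm{e_n}/3$ by the mean of $\norm X$, which by \eqref{def_X} is at most
\[
Cn^\beta\varphi_n+Cn^{(\beta-1)/2}\norm V_2+Cn^\beta\Gamma_n\,.
\]
Hence there is a constant $C_0\ge3$, depending only on $\theta$, $\beta$ and $c$, such that
\[
\norm{e_n}+\sigma_n\le C_0(\psi_n+\Gamma_n)\,.
\]

It remains to absorb $\Gamma_n$. For $k\le n$ we have both $\psi_k\le2\eps\rho$ and $\psi_k\le(\frac{n+1}{k+1})^{\beta/2}\psi_n$. As $\beta<2$, the induction hypothesis gives $\Gamma_n\le CC_0^2\eps\psi_n$. For small $\eps$ we conclude that $\Gamma_n\le\psi_n$. This proves \eqref{oracle}, and also $\norm{e_n}\le4C_0\eps\rho\le\rho$.
\end{proof}

\begin{theorem}\label{thm_frac}
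Let Assumption~\ref{ass2} hold and let $\norm{x_0-\xD}\le\eps\rho$. There is a $\tau_0$, depending only on $\theta$, $\beta$ and $c$, such that the following holds for \eqref{M2}.
\begin{enumerate}
\item The discrepancy principle with $\tau\ge\tau_0$ is met after $k_*=o(\delta^{-2/\beta})$ steps. Every sequence of data with $\delta\to0$ has a subsequence along which $x_{k_*}^\delta$ converges in norm to a solution. If $\xD$ is the only solution in $\B_\rho(\xD)$, then $x_{k_*}^\delta\to\xD$.
\item If $k=k(\delta)\to\infty$ and $\delta k^{\beta/2}\to0$, then $\xkd\to\xD$ in norm.
\item Let $\xD-x_0\in\mathcal R((A^*A)^\mu)$ with $0<\mu\le1/2$, and put $q:=2/(\beta(2\mu+1))$. Then $k_*=\LO(\delta^{-q})$, and the a priori choice $k=\lceil\delta^{-q}\rceil$ gives the optimal order $\norm{\xkd-\xD}=\LO(\delta^{2\mu/(2\mu+1)})$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{S1}, the solutions in $\B_\rho(\xD)$ are the points of $\xD+\mathcal N(A)$ in this ball. Since $\xD$ is closest to $x_0$, we have $e_0\perp\mathcal N(A)$, and so $\varphi_n\to0$. Under the source condition, $\varphi_n=\LO(\alpha_n^\mu)$. The assertions on a priori stopping now follow from \eqref{oracle}.

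If $n<k_*$, then \eqref{S1} gives $a_k\ge\tau\delta/c$ for $k\le n$, and thus $\sigma_n\ge C^{-1}\tau\delta\alpha_n^{-1/2}$. For large $\tau_0$, inequality \eqref{oracle} at such an index implies
\[
\delta\alpha_n^{-1/2}\le\varphi_n/2\,.
\]
Consequently $\delta\alpha_{n+1}^{-1/2}\le\varphi_n\le\eps\rho$, and Proposition~\ref{prop_main} applies at $n+1$. By induction, $k_*$ is finite, \eqref{oracle} holds for all $n\le k_*$, and $\delta k_*^{\beta/2}\le\varphi_{k_*-1}$ whenever $k_*\ge1$. This proves both bounds on $k_*$.

For the convergence we distinguish two cases, as in \cite{HNS}. Along a subsequence with $k_*\to\infty$, we have $\norm{e_{k_*}}\le4C_0\varphi_{k_*-1}\to0$. Along a subsequence with $k_*=k$ fixed, $\xkd$ converges by the continuity of $F$ and $F'$, and the stopping rule shows that the limit is a solution.
\end{proof}

\begin{remark}
A step of \eqref{M2} needs one gradient, as in Landweber iteration, but the earlier gradients have to be stored. The sums are convolutions, so the first $k$ of them can be formed with $\LO(k\log^2k)$ vector operations \cite{HLS85}.
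\end{remark}

\section{Convexity and Nonlinearity Conditions}\label{sect_cond}

The cone condition does not imply that $\Phi^0$ is convex \cite{Kindermann17}. In this section we show that it does imply the sector condition. In order to reach the full range $\eta<1/2$, we measure deviations by angles. For $0\le\phi<\pi/2$, write $u\sim_\phi v$ if
\[
\cos\phi\,(\norm u^2+\norm v^2)\le2\spr{u,v}\,.
\]
This relation is symmetric, and it is equivalent to $\norm{u-v/\cos\phi}\le\tan\phi\,\norm v$.

\begin{lemma}\label{lem_angle}
If $u\sim_\phi v$ and $v\sim_{\phi'}w$ with $\phi+\phi'<\pi/2$, then $u\sim_{\phi+\phi'}w$.
\end{lemma}
\begin{proof}
If one of the vectors vanishes, then all do. Otherwise, associate with $u$ the unit vector $t\mapsto\sqrt2\exp(-t\norm u^2)\,u$ in $L^2(0,\infty;\Y)$. The vectors associated with $u$ and $v$ have the inner product $2\spr{u,v}/(\norm u^2+\norm v^2)$. The claim is therefore the triangle inequality for angles.
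\end{proof}

\begin{proposition}\label{prop_sector}
Let \eqref{tcc} hold on $\B_{2\rho}(\xD)$ with $\eta<1/2$. Then \eqref{S1}--\eqref{S3} hold with $\theta=3\arcsin\eta$, with $c$ depending only on $\eta$, and with $A$ a positive multiple of $F'(\xD)$.
\end{proposition}
\begin{proof}
Put $\phi:=\arcsin\eta$, so that $\norm{u-v}\le\eta\norm v$ is equivalent to $u\sim_\phi v\cos\phi$. Let $T:=F'(\xD)$, $x=\xD+e\in\B_\rho(\xD)$ and $r:=F(x)-y$. For $\norm h=\rho$ and $\Delta:=F(x+h)-F(x)$, the cone condition gives
\begin{gather*}
\norm{r-Te}\le\eta\norm r\,,\qquad\norm{\Delta+r-T(e+h)}\le\eta\norm{\Delta+r}\,,\\
\norm{\Delta-F'(x)h}\le\eta\norm\Delta\,.
\end{gather*}
The first two inequalities imply $\norm{\Delta-Th}\le\eta\norm\Delta+\norm r$. So there is a $u$ with $\norm{u-\Delta}\le\eta\norm\Delta$ and $\norm{u-Th}\le\norm r$. Lemma~\ref{lem_angle} yields $F'(x)h\sim_{2\phi}u$. Since $\tan2\phi+1/\cos2\phi<4$, it follows that
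\[
\Big\|F'(x)h-\frac{Th}{\cos2\phi}\Big\|\le\tan2\phi\,\norm{Th}+\frac4\rho\norm r\norm h\,.
\]
By homogeneity, this holds for all $h\in\X$. Taking the inner product with $r$ and using Lemma~\ref{lem_split}, we find $\nabla\Phi^0(x)=T^*w+f$ with $w\sim_{2\phi}r$ and $\norm f\le4\norm r^2/\rho$. As $r\sim_\phi Te/\cos\phi$, Lemma~\ref{lem_angle} gives $w\sim_{3\phi}Te/\cos\phi$, that is,
\[
\norm{w-\lambda Te}\le\lambda\sin3\phi\,\norm{Te}\,,\qquad\lambda:=(\cos\phi\cos3\phi)^{-1}\,.
\]
Since $\frac12\norm r\le\norm{Te}\le\frac32\norm r$, all three conditions follow with $A:=\sqrt\lambda\,T$.
\end{proof}

For $0<\eta<1/2$ we have $3\arcsin\eta<\pi\eta$. The order $\beta=2-2\eta$ is therefore admissible in Assumption~\ref{ass2}, and we arrive at the following

\begin{corollary}\label{cor_tcc}
Let \eqref{tcc} hold on $\B_{2\rho}(\xD)$ with $0<\eta<1/2$. Let $\norm{x_0-\xD}/\rho$, $\omega\norm{F'(\xD)}^2$ and $1/\tau$ be below a positive bound depending only on $\eta$. Then all conclusions of Theorem~\ref{thm_frac} hold for \eqref{M2} with $\beta=2-2\eta$. In particular, $k_*=o(\delta^{-1/(1-\eta)})$.
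\end{corollary}

\section{Example Problems}

In this section we construct two operators on which every gradient method is slow. Both are assembled from finite-dimensional pieces. Let $V_k\subset\R^N$ be the span of the first $k$ coordinate vectors, with $V_0=\{0\}$ and $V_k=\R^N$ for $k\ge N$. We say that a map $F$ on $\R^N$ has the \emph{chain property} if
\[
F'(x)^*F(x)\in V_{k+1}\qquad\text{for all }k\ge0\text{ and }x\in V_k\,.
\]

\begin{lemma}\label{lem_glue}
Let $N_1\ge2$ and $N_n:=N_1^n$. For $n\ge1$, let $F_n$ be a smooth map from $\R^{N_n}$ into a Euclidean space which has the chain property, satisfies \eqref{tcc} everywhere, and has a single zero $x_n^*$, with $\norm{x_n^*}\le1$. Assume that there are constants $C,s>0$, independent of $n$, such that $\norm{F_n'}\le C$ everywhere and
\[
\norm{F_n(x)}\ge C^{-1}N_n^{-s}\qquad\text{for }x\in V_k\,,\ k\le N_n/2\,.
\]
On the orthogonal sum $\X$ of the spaces $\R^{N_n}$, define $F(x):=(n^{-2}F_n(nx_{(n)}))_{n\ge1}$, where $x_{(n)}$ is the $n$-th component of $x$. Let $x_0=0$ and $\yd=y=0$.

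Then $F$ is compact, continuously differentiable and satisfies \eqref{tcc} on $\X$, and \eqref{Fx=y} has a unique solution. For every $p<1/s$, every $\tau$ and all sufficiently small $\delta$, every gradient method has $k_*\ge\delta^{-p}$.
\end{lemma}
\begin{proof}
The solution is $\xD=(x_n^*/n)_n$. The derivative of the $n$-th component of $F$ is bounded by $C/n$. Hence the finite truncations of $F$ converge uniformly on bounded sets, together with their derivatives, and $F$ is compact and continuously differentiable. Condition \eqref{tcc} follows by summing squares.

By \eqref{span}, the chain property and induction, all components of $\xkd$ and $\zkd$ lie in $V_k$. For $k\ge1$, consider the smallest $n$ with $N_n\ge2k$. This component shows that the residual norms up to step $k$ are at least a fixed positive multiple of $k^{-s}\log^{-2}(k+1)$.
\end{proof}

Throughout, $\zeta:[0,\infty)\to[0,1]$ is a fixed smooth function which vanishes on $[0,1/2]$ and equals $1$ on $[3/4,\infty)$.

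\subsection{Example 1 - Multiscale Difference Operator}

The first example shows that the exponent $1/3$ in Theorem~\ref{thm_third} cannot be lowered.

\begin{theorem}\label{thm_low1}
Let $\eta>0$ and $0<\kappa<1/3$. There are $p>1$, an initial guess and a uniquely solvable problem \eqref{Fx=y} with the following properties. The operator $F$ is compact, satisfies \eqref{tcc} on all of $\X$, and has a globally $\kappa$-H\"older continuous derivative. For $\yd=y$, every $\tau$ and all sufficiently small $\delta$, every gradient method has $k_*\ge\delta^{-p}$.
\end{theorem}

We start from the classical chain of first differences and add differences over long distances, which increase the residual. These terms would destroy the chain property. We therefore read the far end point of each long difference through a smoothed play operator \cite{KP89}, whose derivative ignores constant stretches of its argument.

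\begin{lemma}\label{lem_play}
For $m\ge1$ and $h>0$ there is a smooth function $\phi$ of $s=(s_0,\dots,s_m)$ whose gradient $(\nu_0,\dots,\nu_m)$ is a probability vector at every point, and such that
\begin{enumerate}
\item $|\phi(s)-s_m|\le4mh$, and $\norm{\phi''(s)}\le C/h$ with an absolute constant $C$;
\item if $\nu_i>0$, then $|s_j-s_m|\le8mh$ for all $j\ge i$;
\item if $i\ge1$ and $s_i=s_{i-1}$, then $\nu_i=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p_0:=s_0$, and let $p_i$ be the point of $[s_i-3ih,s_i+3ih]$ nearest to $p_{i-1}$. Then $p_m$ is a continuous, piecewise affine function of $s$. Let $i$ be the last index with $p_i\ne p_{i-1}$, or $i=0$ if there is none. Away from finitely many hyperplanes, $\nabla p_m$ is the $i$-th coordinate vector. Furthermore, $|s_j-p_m|\le3mh$ for $j\ge i$. Finally, $|s_j-s_{j-1}|\le2h$ implies $p_j=p_{j-1}$.

Fix a probability density $\varrho=\varrho_0^2$ with $\varrho_0\in C_c^\infty(-1,1)$. Let $t=(t_0,\dots,t_m)$ have independent entries with this density, and put $\phi(s):=\mathbb E\,p_m(s-ht)$. All claims except the bound on $\phi''$ follow from the properties just listed. For unit vectors $u$ and $v$, integration by parts gives
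\[
\phi''(s)(u,v)=\frac1h\,\mathbb E\Big[\spr{\nabla p_m(s-ht),u}\sum_iv_i\frac{\varrho'(t_i)}{\varrho(t_i)}\Big]\,.
\]
The first factor is bounded by $1$. The quotients are independent, with mean zero and variance $4\int(\varrho_0')^2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_low1}]
In this proof, $C$ denotes absolute constants. Let $K\ge8$ be an integer to be chosen, and fix an integer $j$ with $1-1/j\ge3\kappa$. For $n\ge1$ put
\[
N:=K^{jn}\,,\quad\ell:=K^{(j-1)n}\,,\quad\gamma:=K^{-2}\,,\quad h:=\frac\gamma N\,,\quad d^2:=\frac{(1+\gamma)^n}N\,.
\]

\emph{Step 1: Construction.} For $0\le l\le n$, divide $\{1,\dots,N\}$ into consecutive \emph{blocks of level $l$}, of the form $B=\{a+1,\dots,a+m\}$ with $m=\ell K^l$. Let $E_l$ be the orthogonal projection which averages over these blocks. Define weights $w_0:=1$ and $w_l:=\gamma(1+\gamma)^{l-1}$, so that $w_0+\dots+w_l=(1+\gamma)^l$ and $w_l\le2w_{l-1}$. We extend vectors $\xi\in\R^N$ by $\xi_0:=0$ and put $(D\xi)_i:=\xi_i-\xi_{i-1}$. The maps $S$ and $T$ have one component for each block of each level:
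\[
(S\xi)_B:=\sqrt{\tfrac{w_l}m}\,(\xi_{a+m}-\xi_a)\,,\qquad
T(\xi)_B:=\sqrt{\tfrac{w_l}m}\,\big(\phi(\xi_a,\dots,\xi_{a+m})-\xi_a\big)\,,
\]
except that $T(\xi)_B:=(S\xi)_B$ on level $0$. By orthogonality,
\begin{equation}\label{S_norm}
\norm{S\xi}^2=\sum_{l=0}^nw_l\norm{E_lD\xi}^2=\frac1\gamma\sum_{l=1}^nw_l\norm{(E_{l-1}-E_l)D\xi}^2+d^2\xi_N^2\,,
\end{equation}
and Lemma~\ref{lem_play} gives
\begin{equation}\label{T_close}
\norm{T(\xi)-S\xi}\le4h\sqrt{N(1+\gamma)^n}=4\gamma d\,.
\end{equation}
Now set $A\xi:=((I-E_0)D\xi,\,S\xi)$, so that $\norm{A\xi}\ge\norm{D\xi}$, and define
\[
G(\xi):=A\xi+(0,P(\xi))\,,\qquad
P(\xi):=\zeta\Big(\frac{\norm{S\xi}}d\Big)\big(\norm{T(\xi)}-\norm{S\xi}\big)\frac{S\xi}{\norm{S\xi}}\,.
\]
Our building block is $F_n(x):=N^{-1/2}G(\sqrt Nx-\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. It vanishes at the unit vector $x_n^*=N^{-1/2}\mathbf 1$.

\emph{Step 2: Chain property and residual.} Let $x\in V_k$ with $k<N$, and let $\xi=\sqrt Nx-\mathbf 1$. Then $\xi_i=-1$ for $i>k$, and \eqref{S_norm} gives $\norm{S\xi}\ge d$. Near $\xi$ we thus have
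\[
\norm{G(\xi)}^2=\norm{D\xi}^2+\sum_{B\text{ of level}\,\ge1}T(\xi)_B^2\,.
\]
The gradient of the first term lies in $V_{k+1}$. By the third property in Lemma~\ref{lem_play}, the gradient of $T(\cdot)_B$ vanishes if $a>k$, and it lies in $V_{k+1}$ otherwise. So $F_n$ has the chain property. Moreover, $\norm{G(\xi)}\ge\norm{T(\xi)}\ge d/2$ by \eqref{T_close}, which means
\[
\norm{F_n(x)}\ge\tfrac12N^{-s}\,,\qquad s:=1-\frac{\log_K(1+\gamma)}{2j}\in(0,1)\,.
\]

\emph{Step 3: Cone condition.} Fix $\xi,v\in\R^N$, and put
\[
M_B:=m^{-1/2}\max_{0\le i\le m}|v_{a+m}-v_{a+i}|\,,\qquad
\mu_l^2:=\sum_{B\text{ of level }l}M_B^2\,,\qquad
\Lambda^2:=\sum_{l=0}^nw_l\mu_l^2\,.
\]
Then $\mu_0\le\norm{Dv}$. A terminal segment of a block of level $l\ge1$ consists of a terminal segment of one of its $K$ sub-blocks, followed by complete sub-blocks. Hence
\[
\mu_l\le K^{-1/2}\mu_{l-1}+\norm{E_{l-1}Dv}\,.
\]
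It follows that $\Lambda\le\norm{Dv}+\sqrt{2/K}\,\Lambda+\sqrt2\norm{Sv}$, and so $\Lambda\le5\norm{Av}$. On the levels $l\ge1$,
\[
(Sv-T'(\xi)v)_B=\sqrt{\tfrac{w_l}m}\,\sum_i\nu_i(v_{a+m}-v_{a+i})\,.
\]
In particular, $\norm{T'(\xi)v}\le6\norm{Av}$.

The vector $Sv-T'(\xi)v$ need not be small, but we claim that it is almost orthogonal to $S\xi$. Let $g_B$ be the mean of $D\xi$ over $B$. The block $B$ contributes $w_lg_B\sum_i\nu_i(v_{a+m}-v_{a+i})$ to the inner product. Let $B'$ be the last sub-block of $B$, and consider an index $i$ with $\nu_i>0$.
\begin{itemize}
\item If $i\ge m-m/K$, then $|v_{a+m}-v_{a+i}|\le\sqrt{m/K}\,M_{B'}$.
\item If $i<m-m/K$, then the second property in Lemma~\ref{lem_play} gives $|g_{B'}|\le8Kh$. Therefore
\[
\sqrt m\,|g_B|\le\sqrt K\,\norm{(E_{l-1}-E_l)D\xi}_{\ell^2(B)}+8Kh\sqrt m\,.
\]
\end{itemize}
Summing over the blocks, and using the Cauchy--Schwarz inequality and \eqref{S_norm}, we get
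\begin{align*}
|\spr{S\xi,Sv-T'(\xi)v}|
&\le\sum_{l=1}^nw_lK^{-1/2}\norm{E_lD\xi}\,\mu_{l-1}\\
&\quad+\sum_{l=1}^nw_l\big(\sqrt K\norm{(E_{l-1}-E_l)D\xi}+8Kh\sqrt N\big)\mu_l\\
&\le\big(\sqrt{2/K}\,\norm{S\xi}+\sqrt{K\gamma}\,\norm{S\xi}+8K\gamma d\big)\Lambda\\
&\le CK^{-1/2}(\norm{S\xi}+d)\norm{Av}\,.
\end{align*}
Where $\norm{S\xi}\ge d/2$, the unit vectors in the directions of $T(\xi)$ and $S\xi$ differ by at most $C\gamma$, by \eqref{T_close}. There, the derivative of $\norm{T(\xi)}-\norm{S\xi}$ in the direction $v$ is thus bounded by $CK^{-1/2}\norm{Av}$. Differentiating the other factors of $P$ contributes at most $C\gamma\norm{Sv}$, again by \eqref{T_close}. Hence
\[
\norm{G'(\xi)v-Av}\le\eps\norm{Av}\quad\text{for all }\xi,v\,,\qquad\eps:=CK^{-1/2}\,.
\]
For $\eps<1$, integration along segments shows that $G$, and with it $F_n$, is injective and satisfies \eqref{tcc} with the constant $2\eps/(1-\eps)$. We fix $K$ so large that this is at most $\eta$.

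\emph{Step 4: H\"older continuity.} Each coordinate enters at most two components of $S$ and $T$ per level, and $\sum_lw_lK^{-l}\le2$. Lemma~\ref{lem_play} therefore gives
\[
\norm S+\norm{T'(\xi)}\le C\ell^{-1/2}\,,\qquad\norm{T''(\xi)}\le C\ell^{-1/2}/h\,.
\]
On the set where \eqref{T_close} holds, $P$ is a function of the pair $(S\xi,T(\xi))$ with first derivative bounded by $C$ and second derivative bounded by $C/d$. As $d\ge h$, the chain rule gives $\norm{P'}\le C\ell^{-1/2}$ and $\norm{P''}\le C\ell^{-1/2}/h$. Thus $\norm{F_n'}\le C$ and
\[
\norm{F_n'(x)-F_n'(\tilde x)}\le\frac C{\sqrt\ell}\min\Big\{1,\frac{N^{3/2}}\gamma\norm{x-\tilde x}\Big\}\le\frac C\gamma\,\frac{N^{3\kappa/2}}{\sqrt\ell}\,\norm{x-\tilde x}^\kappa\,.
\]
Since $\ell=N^{1-1/j}\ge N^{3\kappa}$, the H\"older constants are bounded uniformly in $n$. The scaling in Lemma~\ref{lem_glue} multiplies them by $n^{\kappa-1}\le1$. That lemma now proves the theorem for any $p\in(1,1/s)$.
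\end{proof}

\subsection{Example 2 - Fractional Difference Operator}

The second example shows that the exponent in Theorem~\ref{thm_frac} is optimal.

\begin{theorem}\label{thm_low2}
Let $0<\theta<\pi/2$ and $p<\pi/(\pi-\theta)$. There are an initial guess and a uniquely solvable problem \eqref{Fx=y} with the following properties. The operator $F$ is compact and continuously differentiable. It satisfies \eqref{S1}--\eqref{S3} for every $\rho$, with $c$ depending only on $\theta$, and it satisfies \eqref{tcc} on $\X$ with $\eta=\sin\theta/\cos^2\theta$. For $\yd=y$, every $\tau$ and all sufficiently small $\delta$, every gradient method has $k_*\ge\delta^{-p}$.
\end{theorem}

The proof uses a nonsymmetric matrix which maps $V_k$ into $V_{k+1}$. Such a matrix is not a gradient. The next lemma shows that a true gradient can nevertheless imitate it on a whole flag of subspaces, without accumulation of errors along the flag.

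\begin{lemma}\label{lem_flag}
Let $0<\vartheta<\theta<\pi/2$ and $d>0$. Let $J$ be a skew-symmetric $N\times N$ matrix with $\norm J\le\tan\vartheta$, and let $\{0\}\ne U_0\subset\dots\subset U_m$ be subspaces of $\R^N$. There is a smooth map $G:\R^N\to\R^N$ which satisfies \eqref{tcc} with $\eta=\sin\theta/\cos^2\theta$, such that for all $u$
\begin{gather*}
\tfrac12\norm u\le\norm{G(u)}\le2\norm u\,,\qquad\norm{G'(u)-I}\le\tan\theta\,,\\
\norm{\cos^2\vartheta\,G'(u)^*G(u)-u}\le\sin\theta\,\norm u\,,
\end{gather*}
and such that $G'(u)^*G(u)\in Z_k:=(I+J)U_k$ whenever $u\in U_k$ and $\norm u\ge d$.
\end{lemma}
\begin{proof}
\emph{Step 1: Oblique projections.} Let $P_k$ be the orthogonal projection onto $U_k$. For $z=(I+J)u$ with $u\in U_k$, we have $\spr{z,u}=\norm u^2$ and $\norm z\le\norm u/\cos\vartheta$. Hence $\norm{P_kz}\ge\cos\vartheta\norm z$. The projection $\Pi_k:=(P_k|_{Z_k})^{-1}P_k$ onto $Z_k$ along $U_k^\perp$ therefore satisfies
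\[
\norm{\Pi_k}\le1/\cos\vartheta\,,\qquad\norm{\Pi_ku-u}\le\tan\vartheta\,\norm u+\dist(u,U_k)\,.
\]
Moreover, $\Pi_k\Pi_j=\Pi_j$ for $j\le k$. For a unit vector $u$, let $\mathcal K_k^\eps(u)$ be the convex hull of $u$ and of all $\Pi_ju$ with $j\le k$ and $\dist(u,U_j)\le\eps$. Its points lie within $\tan\vartheta+\eps$ of $u$. Since $\Pi_iu-\Pi_ju=\Pi_j(\Pi_iu-u)$ for $i\le j$,
\begin{equation}\label{diam}
\operatorname{diam}\mathcal K_k^\eps(u)\le(\tan\vartheta+\eps)/\cos\vartheta\,.
\end{equation}

\emph{Step 2: A potential.} We claim that for each $k\le m$ and every $\eps>0$ there is a smooth function $\psi$ on $\R^N\setminus\{0\}$, positively homogeneous of degree zero, such that for unit vectors $u$ the field $w(u):=u+\nabla\psi(u)$ satisfies
\[
|\psi(u)|\le\eps\,,\qquad\dist(w(u),\mathcal K_k^\eps(u))\le\eps\,,\qquad w(u)\in Z_j\ \text{ if }u\in U_j\,,\ j\le k\,.
\]
For $k=-1$, take $\psi=0$. Now let $\psi^-$ and $w^-$ belong to $k-1$ and to $\eps^-:=\frac\eps2\cos\vartheta$. Put $\nu:=\Pi_kw^--w^-$, which takes values in $U_k^\perp$, and
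\[
f(u):=\Big\langle\nu\Big(\frac{P_ku}{\norm{P_ku}}\Big),\frac u{\norm u}\Big\rangle\,,\qquad
\psi(u):=\psi^-(u)+\chi\Big(\frac{\dist(u,U_k)}{\norm u}\Big)f(u)\,.
\]
Here $\chi:[0,\infty)\to[0,1]$ is smooth, equals $1$ near $0$, vanishes on $[\eps',\infty)$, and satisfies $|s\chi'(s)|\le\eps'$. Such a function exists for every $\eps'\in(0,1)$, because $1/s$ is not integrable at $0$.

On the unit sphere, $|f(u)|\le\max\norm\nu\cdot\dist(u,U_k)$, and $\nabla f=\nu$ at the points of $U_k$. By uniform continuity,
\[
w=(1-\chi)\,w^-+\chi\,\Pi_kw^-+o(1)\qquad\text{as }\eps'\to0\,,
\]
uniformly on the sphere, and $w=\Pi_kw^-$ holds exactly on $U_k$. The latter gives $w(u)\in Z_k$ for $u\in U_k$. It also gives $w(u)=w^-(u)\in Z_j$ for $u\in U_j$ and $j<k$. If $\eps'\le\eps$, then wherever $\chi\ne0$, the projection $\Pi_k$ maps $\mathcal K_{k-1}^{\eps^-}(u)$ into $\mathcal K_k^\eps(u)$. By convexity, $\dist(w(u),\mathcal K_k^\eps(u))\le\eps/2+o(1)$. Also $|\psi|\le\eps/2+o(1)$, so the claim holds for small $\eps'$.

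\emph{Step 3: The map.} Take $\psi$ for $k=m$ and a small $\eps$, and set
\[
G(u):=\exp\big(\zeta(\norm u/d)\,\psi(u)\big)\,u\,,
\]
which is the identity near $0$. Write $\hat u:=u/\norm u$. For $\norm u\ge d$, the vector $G'(u)^*G(u)$ is a multiple of $w(\hat u)$, which proves the last assertion. In the rest of the proof, the $\LO$-constants depend only on $\vartheta$. With $q(u):=\zeta(\norm u/d)\nabla\psi(\hat u)$ we have
\[
G(u)=(1+\LO(\eps))\,u\,,\qquad G'(u)v=v+\spr{q(u),v}\hat u+\LO(\eps)\norm v\,.
\]
Here $q(u)\perp u$, and $\hat u+q(u)$ lies within $\eps$ of $\mathcal K_m^\eps(\hat u)$. In particular, $\norm{q(u)}\le\tan\vartheta+2\eps$. Since $\sin^4\vartheta+\cos^4\vartheta\tan^2\vartheta=\sin^2\vartheta$, the three displayed estimates of the lemma hold for small $\eps$.

It remains to check \eqref{tcc} at the points $u$ and $u+v$. Let $\Delta:=G(u+v)-G(u)$. If $\norm v\ge\sqrt\eps\norm u$, then $\Delta=v+\LO(\sqrt\eps)\norm v$, and so
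\[
\norm{\Delta-G'(u)v}\le(\tan\vartheta+\LO(\sqrt\eps))\norm\Delta\,.
\]
Otherwise, for every $u'$ on the segment $[u,u+v]$, the vector $\hat u+q(u')$ lies within $\LO(\sqrt\eps)$ of $\mathcal K_m^{3\sqrt\eps}(\hat u)$, and $\spr{q(u'),\hat u}=\LO(\sqrt\eps)$. Integrating $G'$ along the segment and using \eqref{diam}, we obtain a vector $\bar q\perp u$ with
\[
\Delta=v+\spr{\bar q,v}\hat u+\LO(\sqrt\eps)\norm v\,,\qquad\norm{\bar q-q(u)}\le\frac{\tan\vartheta}{\cos\vartheta}+\LO(\sqrt\eps)\,.
\]
The shear $v\mapsto v+\spr{\bar q,v}\hat u$ has an inverse of norm $\LO(1)$, and it preserves the component orthogonal to $u$. As $\bar q-q(u)\perp u$, it follows that
\[
\norm{\Delta-G'(u)v}\le|\spr{\bar q-q(u),\Delta}|+\LO(\sqrt\eps)\norm\Delta\le\Big(\frac{\sin\vartheta}{\cos^2\vartheta}+\LO(\sqrt\eps)\Big)\norm\Delta\,.
\]
Since $\vartheta<\theta$, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_low2}]
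Choose $\vartheta\in(0,\theta)$ with $p<\pi/(\pi-\vartheta)$, and put $\beta:=2(1-\vartheta/\pi)$, so that $p<2/\beta$. Write $(1-z)^\beta=\sum_lc_lz^l$, with $c_l=0$ for $l<0$. For $N=2^n$, let $M$ be the $N\times N$ Toeplitz matrix with entries $M_{ij}=-c_{j-i+1}$, known as the shifted Gr\"unwald matrix. Then $MV_k\subset V_{k+1}$.

Let $x^*$ be the unit vector in the direction $(b_{N-1},\dots,b_0)$, with $b_k$ as in \eqref{M2}. For $i\ge2$, the entry $(Mx^*)_i$ is a multiple of the coefficient of $z^{N-i+1}$ in $(1-z)^\beta(1-z)^{-\beta}=1$. Hence $Mx^*\in V_1$. Since $b_k$ is comparable to $(k+1)^{\beta-1}$, the distance of $x^*$ from $V_{N/2}$ is bounded below independently of $N$.

The symbol of $M$ at $z=\exp(\mathrm it)$, $0<t<2\pi$, is
\[
\mathfrak m(t)=-(1-z)^\beta/z=\big(2\sin\tfrac t2\big)^\beta\exp\big(\mathrm i\vartheta(1-t/\pi)\big)\,.
\]
With $\tilde u(t):=\sum_ju_j\exp(\mathrm ijt)$, we have $\spr{Mu,v}=\frac1{2\pi}\int_0^{2\pi}\mathfrak m\,\overline{\tilde u}\,\tilde v\,dt$. The symmetric and skew-symmetric parts of $M$ have the symbols $\operatorname{Re}\mathfrak m$ and $\mathrm i\operatorname{Im}\mathfrak m$. As $|\arg\mathfrak m|\le\vartheta$, the Cauchy--Schwarz inequality shows that
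\[
M=A_n(I+J)A_n\,,
\]
where $A_n$ is symmetric positive definite with $\norm{A_n}\le2$, and $J$ is skew-symmetric with $\norm J\le\tan\vartheta$. Since $|\tilde u|^2\le N\norm u^2$, the points within $\pi/(2N)$ of $0$ or $2\pi$ carry at most half of $\int|\tilde u|^2$. At all other points, $\operatorname{Re}\mathfrak m\ge N^{-\beta}\cos\vartheta$. Therefore
\begin{equation}\label{A_low}
\norm{A_nu}^2\ge\tfrac12N^{-\beta}\cos\vartheta\,\norm u^2\,.
\end{equation}

We apply Lemma~\ref{lem_flag} with $U_k:=A_n(V_k+\R x^*)$ for $0\le k<N$, and with $d:=\dist(A_nx^*,A_nV_{N-1})>0$. Define $F_n(x):=G(A_n(x-x^*))$. For $x\in V_k$ and $k<N$,
\[
F_n'(x)^*F_n(x)\in A_n(I+J)U_k=M(V_k+\R x^*)\subset V_{k+1}\,,
\]
which is the chain property. By \eqref{A_low}, Lemma~\ref{lem_glue} applies with $s=\beta/2$. Finally, the estimates in Lemma~\ref{lem_flag} give \eqref{S1}--\eqref{S3} for $F_n$, with the operator $A_n/\cos\vartheta$ and without the terms containing $\rho$. They carry over to the orthogonal sum, with $A:=\operatorname{diag}(A_n/(n\cos\vartheta))$.
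\end{proof}

\subsection{Further Consequences}

Given a nonlinearity condition, we define its \emph{optimal exponent} as the infimum of all $p$ with the following property: for every problem satisfying the condition, with $\norm{x_0-\xD}/\rho$ sufficiently small in terms of $p$ and the constants in the condition, some gradient method has $k_*=\LO(\delta^{-p})$ for some $\tau$.

\begin{corollary}\label{cor_final}
The optimal exponent of the sector condition with angle $\theta\in(0,\pi/2)$ is $\pi/(\pi-\theta)$. The optimal exponent $p(\eta)$ of the tangential cone condition with $0<\eta<1/2$ satisfies \eqref{p_eta}.
\end{corollary}
\begin{proof}
The operator in Theorem~\ref{thm_low2} satisfies its conditions for arbitrarily large $\rho$. The first claim thus follows from that theorem and from Theorem~\ref{thm_frac}, on letting $\beta$ tend to $2(1-\theta/\pi)$. The upper bound in \eqref{p_eta} is Corollary~\ref{cor_tcc}. For the lower bound, take $\theta=4\eta/5$ in Theorem~\ref{thm_low2}. Then $\cos^2\theta>4/5$, so that $\sin\theta/\cos^2\theta\le\eta$, and $\pi/(\pi-\theta)>1+\eta/4$.
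\end{proof}

\begin{remark}
Both examples also satisfy $\norm{(F'(x)-F'(\xD))h}\le\eps\norm{F'(\xD)h}$ for all $x$ and $h$, and $\eps$ can be made arbitrarily small by taking $K$ large or $\theta$ small. Equivalently, $F'(x)=R_xF'(\xD)$ with $\norm{R_x-I}\le\eps$. Hence this stronger nonlinearity condition does not restore the bound $\LO(\delta^{-1})$ either.
\end{remark}

\begin{remark}
The lower bounds concern methods of the form \eqref{span}. They do not apply to preconditioned iterations. Nor do they apply to Newton-type methods \cite{KNS}, whose inner iterations apply $F'(x)^*$ to vectors other than the residual at $x$.
\end{remark}

{\footnotesize
\begin{thebibliography}{99}

\bibitem{Gannot22}
O.~Gannot.
\newblock A frequency-domain analysis of inexact gradient methods.
\newblock {\em Math. Program.}, 194:975--1016, 2022.

\bibitem{GLT26}
J.~Gao, X.~Lu, and L.~Tian.
\newblock Anderson-accelerated Landweber iteration with regularization guarantees for nonlinear ill-posed problems.
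\newblock arXiv:2611.33677, 2026.

\bibitem{GN15}
C.~Guzm\'an and A.~Nemirovski.
\newblock On lower complexity bounds for large-scale smooth convex optimization.
\newblock {\em J. Complexity}, 31(1):1--14, 2015.

\bibitem{HLS85}
E.~Hairer, C.~Lubich, and M.~Schlichte.
\newblock Fast numerical solution of nonlinear Volterra convolution equations.
\newblock {\em SIAM J. Sci. Stat. Comput.}, 6(3):532--541, 1985.

\bibitem{Hanke91}
M.~Hanke.
\newblock Accelerated Landweber iterations for the solution of ill-posed equations.
\newblock {\em Numer. Math.}, 60:341--373, 1991.

\bibitem{HNS}
M.~Hanke, A.~Neubauer, and O.~Scherzer.
\newblock A convergence analysis of the Landweber iteration for nonlinear ill-posed problems.
\newblock {\em Numer. Math.}, 72:21--37, 1995.

\bibitem{HSS20}
O.~Hinder, A.~Sidford, and N.~Sohoni.
\newblock Near-optimal methods for minimizing star-convex functions and beyond.
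\newblock In {\em Conference on Learning Theory}, 2020.

\bibitem{HR17}
S.~Hubmer and R.~Ramlau.
\newblock Convergence analysis of a two-point gradient method for nonlinear ill-posed problems.
\newblock {\em Inverse Problems}, 33(9):095004, 2017.

\bibitem{HR18}
S.~Hubmer and R.~Ramlau.
\newblock Nesterov's accelerated gradient method for nonlinear ill-posed problems with a locally convex residual functional.
\newblock {\em Inverse Problems}, 34(9):095003, 2018. arXiv:1803.01757.

\bibitem{JH24}
Q.~Jin and Q.~Huang.
\newblock An adaptive heavy ball method for ill-posed inverse problems.
\newblock arXiv:2404.03218, 2024.

\bibitem{KNS}
B.~Kaltenbacher, A.~Neubauer, and O.~Scherzer.
\newblock {\em Iterative Regularization Methods for Nonlinear Ill-Posed Problems}.
\newblock de Gruyter, Berlin, 2008.

\bibitem{Kindermann17}
S.~Kindermann.
\newblock Convergence of the gradient method for ill-posed problems.
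\newblock {\em Inverse Probl. Imaging}, 11(4):703--720, 2017.

\bibitem{Kindermann21}
S.~Kindermann.
\newblock Optimal-order convergence of Nesterov acceleration for linear ill-posed problems.
\newblock arXiv:2101.08168, 2021.

\bibitem{KP89}
M.~A. Krasnosel'skii and A.~V. Pokrovskii.
\newblock {\em Systems with Hysteresis}.
\newblock Springer, Berlin, 1989.

\bibitem{LRP16}
L.~Lessard, B.~Recht, and A.~Packard.
\newblock Analysis and design of optimization algorithms via integral quadratic constraints.
\newblock {\em SIAM J. Optim.}, 26(1):57--95, 2016.

\bibitem{Lubich86}
C.~Lubich.
\newblock Discretized fractional calculus.
\newblock {\em SIAM J. Math. Anal.}, 17(3):704--719, 1986.

\bibitem{NY83}
A.~S. Nemirovsky and D.~B. Yudin.
\newblock {\em Problem Complexity and Method Efficiency in Optimization}.
\newblock Wiley, New York, 1983.

\bibitem{Nesterov04}
Y.~Nesterov.
\newblock {\em Introductory Lectures on Convex Optimization}.
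\newblock Kluwer, Boston, 2004.

\bibitem{Nesterov15}
Y.~Nesterov.
\newblock Universal gradient methods for convex optimization problems.
\newblock {\em Math. Program.}, 152:381--404, 2015.

\bibitem{NGGD21}
Y.~Nesterov, A.~Gasnikov, S.~Guminov, and P.~Dvurechensky.
\newblock Primal-dual accelerated gradient methods with small-dimensional relaxation oracle.
\newblock {\em Optim. Methods Softw.}, 36(4):773--810, 2021.

\bibitem{Neubauer17}
A.~Neubauer.
\newblock On Nesterov acceleration for Landweber iteration of linear ill-posed problems.
\newblock {\em J. Inverse Ill-Posed Probl.}, 25(3):381--390, 2017.

\bibitem{Scherzer98}
O.~Scherzer.
\newblock A modified Landweber iteration for solving parameter estimation problems.
\newblock {\em Appl. Math. Optim.}, 38:45--68, 1998.

\bibitem{VG26}
A.~Vasin and A.~Gasnikov.
\newblock Applying potential theory to lower bounds for gradient methods with a relative error oracle.
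\newblock arXiv:2611.38643, 2026.

\bibitem{ZH19}
Y.~Zhang and B.~Hofmann.
\newblock On fractional asymptotical regularization of linear ill-posed problems in Hilbert spaces.
\newblock {\em Fract. Calc. Appl. Anal.}, 22(3):699--721, 2019.

\end{thebibliography}
}

\end{document}
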